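# THE PRICE OF ADAPTATION IN KERNEL ESTIMATION FOR SAMPLED LÉVY DRIVEN STOCHASTIC CONVOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X(t)=\int_0^t a(t-s)dZ(s)$, where $Z$ is a pure jump Lévy martingale. Comte and Genon-Catalot estimate $g=a^2$ from $N$ independent paths by trigonometric projection, and select the order $m$ with a penalty of size $m^2\log N/N$. We determine how far this penalty can be lowered when the paths are observed at finitely many deterministic dates. Given a bound on the fourth moment of $X$ and $n$ equidistant dates, the order $m^2\log(em)/N$ is achievable for $m\le\min(n/4,\sqrt N)$. For large $m$ with $m^2\log m\le N$, no estimator achieves a smaller order uniformly over bounded smooth kernels and over drivers, whatever the number of dates. On Sobolev balls for $g$, with no condition on the sign of $a$ and uniformly over drivers with bounded fourth moment, the minimax risk is of order $N^{-\beta/(\beta+1)}+n^{-2\beta}$, while the best adaptive rate is $(\log N/N)^{\beta/(\beta+1)}+n^{-2\beta}$. Thus adaptation costs a logarithm under the integrated $\mathbb L^2$-loss. For continuous time observations and any fixed driver with six moments, we also show that the original procedure loses uniform consistency if its logarithm is removed.

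**Mathematics Subject Classification:** 62G05, 62C20, 62M09, 60G51.

**Keywords and phrases:** Adaptive estimation. Continuous time moving average. Lévy processes. Lower bounds. Minimal penalty. Stochastic convolution.

## 1. Introduction

This paper deals with the stochastic convolution

$$X(t)=\int_0^t a(t-s)\,dZ(s),\qquad t\in[0,1],\tag{1}$$

driven by a pure jump Lévy process with $\mathbb EZ(1)=0$ and $\mathbb EZ^2(1)=1$. The kernel $a$ is deterministic and unknown. We want to know how well $g=a^2$ can be estimated from $N$ independent copies $X_1,\dots,X_N$ of $X$ when the regularity of $g$ is not given.

Kernel estimation from one long stationary path is studied in Brockwell *et al.* (2013) and Kampf *et al.* (2017). The setting of independent paths is due to Comte and Genon-Catalot, who treat Brownian drivers in (2021a) and Lévy drivers in (2021b). The second paper is our starting point. It builds estimators $\widetilde g_m$ of the projection $g_m$ of $g$ on the trigonometric space of dimension $2m-1$, together with a penalised choice $\widetilde m$. If $Z$ has eight moments and $g\in\mathbb L^4$, its Theorem 1 gives, for $\kappa$ large enough,

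$$\mathbb E\|\widetilde g_{\widetilde m}-g\|^2\le\inf_{2m-1\le\sqrt N}\Big\{3\|g-g_m\|^2+4\kappa\,\mathbb EX^4(1)\,\frac{(2m-1)^2\log N}{N}\Big\}+C\frac{\log N}{N}.\tag{2}$$

No regularity of $a$ is required. Optimality is left there as an open question.

The variance of $\widetilde g_m$ is $O(m^2/N)$, and the extra factor $\log N$ appears in the proof of (2) when Talagrand's inequality is applied to truncated variables. For nested spaces and $\mathbb L^2$-loss, such a factor can usually be removed (see Barron *et al.* (1999)). We show that for sampled paths it can be lowered to $\log(em)$, and that no estimator can lower it further uniformly in the kernel and the driver.

A logarithmic price for adaptation is classical for pointwise estimation (Lepskii (1990), Brown and Low (1996)). Under $\mathbb L^2$-loss it is known in some exponentially ill-posed problems (Tsybakov (2000)). Here the inverse problem is a single differentiation, since $g$ is the derivative of $t\mapsto\mathbb EX^2(t)$. The closest lower bounds that we know of concern functional data: Cai and Yuan (2011) for the mean function, and Berger and Holzmann (2025) for its derivatives under rough paths. In those models the mean can be moved while the noise is kept fixed. This is not possible in (1), where the kernel determines both. Most of our work therefore consists in constructing two kernels whose squares are far apart and whose sampled covariance matrices differ, up to an arbitrarily small error, by a small matrix of rank one.

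Section 2 sets out the assumptions. In Section 3, we build an estimator from sampled paths which satisfies an oracle inequality with penalty of order $m^2\log(em)/N$, under four moments only. Section 4 contains the lower bounds. They show that this penalty is minimal and give the minimax and adaptive rates on Sobolev balls. The same section treats the procedure in (2) for continuous time observations and a fixed driver. Section 5 discusses the scope of the results. Proofs are in Section 6, and Section 7 gives moment formulae and a limit theorem in total variation.

## 2. Model and assumptions

We use the following conditions on the driver.

**[H1]** $\mathbb Ee^{\mathrm iyZ(t)}=e^{t\Psi(y)}$, where $\Psi(y)=\int(e^{\mathrm iyz}-1-\mathrm iyz)\nu(z)dz$ and the Lévy density $\nu$ satisfies $\int z^2\nu(z)dz=1$.

**[H2]$(p)$** $\;k_{2p}:=\int z^{2p}\nu(z)dz<+\infty$.

The norm of $\mathbb L^2([0,1])$ is denoted by $\|\cdot\|$, and we always assume $\|g\|<+\infty$. We write $\mathbb E_{a,Z}$ when the kernel and the driver need to be displayed. The covariance and the variance of $X$ are

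$$R_a(s,t)=\int_0^{s\wedge t}a(s-u)a(t-u)\,du,\qquad G(t)=R_a(t,t)=\int_0^tg(u)\,du.$$

Under [H2]$(2)$, we have $\mathbb EX^4(t)\le\mathbb EX^4(1)\le(3+k_4)\|g\|^2$ (see Section 7.1).

Let $e_j(t)=e^{2\pi\mathrm ijt}$ and $\theta_j=\int_0^1g\,\overline{e_j}$. For $m\ge1$, $S_m$ is the space of real trigonometric polynomials with frequencies $|j|<m$, and $g_m$ is the orthogonal projection of $g$ on $S_m$. In particular, $S_1$ consists of the constants.

Given a finite set $D\subset(0,1]$, an *estimator based on $D$* is a measurable function of $(X_i(t),\,t\in D,\,i\le N)$ with values in $\mathbb L^2([0,1])$. We set $D_n=\{1/n,2/n,\dots,1\}$. In the lower bounds, dates that vary from path to path are covered by taking their union as $D$.

The lower bounds use the drivers

$$Z_\lambda(t)=\lambda^{-1/2}Z(\lambda t),\qquad\lambda\ge1.$$

They satisfy [H1] when $Z$ does, and $k_{2p}$ is multiplied by $\lambda^{1-p}$. Hence any upper bound on $k_{2p}$ that holds for $Z$ holds for all $Z_\lambda$.

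**Remark 1.** Working on $[0,1]$ is no restriction. Let $X_T$ be the convolution on $[0,T]$ with driver $Z$ and kernel $T^{-1/4}a(\cdot/T)$. Then $T^{-1/4}X_T(T\cdot)$ is the process (1) with driver $Z_T$. The map $g\mapsto T^{-1/2}g(\cdot/T)$ preserves $\mathbb L^2$-norms and trigonometric spaces. Consequently, a statement about $Z_\lambda$ for large $\lambda$ is also a statement about the fixed driver $Z$ on a long interval, observed at the rescaled dates.

## 3. Projection estimators from sampled paths

### 3.1. Estimation on a fixed space

Suppose that the paths are observed on $D_n$ and that $2m-1\le n$. For each path, set $Y_{i,0}=X_i^2(1)$ and

$$Y_{i,j}=\frac{2\pi\mathrm ij}{n}\sum_{k=1}^n\Big[X_i^2\Big(\frac kn\Big)-\frac knX_i^2(1)\Big]\overline{e_j}\Big(\frac kn\Big)\quad(j\ne0),\qquad Y_i^{(m)}=\sum_{|j|<m}Y_{i,j}\,e_j.$$

Let $f_m=\mathbb EY_1^{(m)}$ and $\overline g_m=N^{-1}\sum_{i=1}^NY_i^{(m)}$. This is a discrete version of $\widetilde g_m$.

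**Proposition 1.** *Assume* [H1] *and* [H2]$(2)$, *and let $V\ge\mathbb EX^4(1)$. If $2m-1\le n$, then*

$$\|f_m-g\|\le2\|g-g_m\|,\qquad\mathbb E\|Y_1^{(m)}-f_m\|^2\le80Vm^2.$$

*In particular, $\mathbb E\|\overline g_m-g\|^2\le4\|g-g_m\|^2+80Vm^2/N$.*

Thus one date per coefficient is enough. For comparison, the discretisation bound of Comte and Genon-Catalot (2021b, Section 3.3) uses the derivative of $a$ and leads to a sampling step of order $N^{-7/4}$.

### 3.2. Adaptation

Let $n\ge4$, $N\ge25$ and $M=\lfloor\min(n/4,\sqrt N)\rfloor$. Let $\mathcal M$ be the set of integers $2^l<2M$, $l\ge0$. We suppose that a bound $V\ge\mathbb EX^4(1)$ is available, as in (2).

We replace the empirical mean by a median of means (Nemirovsky and Yudin (1983), Hsu and Sabato (2016)), with a number of blocks that depends on $m$. For $m=2^l\in\mathcal M$, set $B_m=6l+3$, so that $B_m\le3\log_2N+9\le N$. Form $B_m$ disjoint blocks of $\lfloor N/B_m\rfloor$ paths, and average the $Y_i^{(m)}$ within each block. Among the closed balls that are centred at one of these averages and contain more than half of them, take one of smallest radius. Its centre is $\widehat g_m$.

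The order is selected in the manner of Goldenshluger and Lepski (2011). With $s_m^2=11520\,Vm^2B_m/N$, let

$$A(m)=\max_{m'\in\mathcal M,\ m'\ge m}\big(\|\widehat g_{m'}-\widehat g_m\|-2s_{m'}\big)_+,\qquad\widehat m=\arg\min_{m\in\mathcal M}\{A(m)+2s_m\}.$$

Ties are broken by taking the smallest index.

**Theorem 1.** *Assume* [H1] *and* [H2]$(2)$, *and let $V\ge\mathbb EX^4(1)$, $n\ge4$, $N\ge25$. There is a numerical constant $C$ such that*

$$\mathbb E\|\widehat g_{\widehat m}-g\|^2\le C\min_{1\le m\le M}\Big\{\|g-g_m\|^2+V\frac{m^2\log(em)}N\Big\}.\tag{3}$$

A continuous record can always be sampled, so (3) also applies in the setting of (2). At the cost of a larger numerical constant, it replaces $\log N$ by $\log(em)$ and removes the remainder term. It also needs four moments instead of eight.

## 4. Lower bounds

### 4.1. The minimal penalty

Let $\mathcal A$ be the set of $C^\infty$ kernels on $[0,1]$ with $|a|\le2$, and let $c_*=5120^{-2}$. The next proposition is the central construction.

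**Proposition 2.** *Assume* [H1]. *Let $D\subset(0,1]$ be finite, $m\ge5$, $x>0$ and $xm^2\le N$. There exist $h\in S_m$ with $\|h\|^2\le xm^2/N$, two kernels with finitely many sign changes such that*

$$a_0^2=1,\qquad a_1^2=1+h,$$

*and a number $\lambda_0$, with the following property. For $\lambda\ge\lambda_0$, every estimator $\widehat g$ based on $D$ satisfies at least one of the inequalities*

$$\mathbb E_{a_0,Z_\lambda}\|\widehat g-1\|^2\ge c_*\,xe^{-x}\,\frac{m^2}N,\tag{4}$$

$$\mathbb E_{a_1,Z_\lambda}\|\widehat g-1-h\|^2\ge c_*\,x\,\frac{m^2}N.\tag{5}$$

*The same property holds for a pair $a_0,a_1\in\mathcal A$ with $\|a_0^2-1\|^2\le1/N$ and $\|a_1^2-1-h\|^2\le1/N$.*

The whole variance $m^2/N$ is thus already present in a problem with two hypotheses, as in pointwise estimation. The constant does not depend on $D$, and the estimator may use the law of the driver.

**Theorem 2.** *For every $C_0\ge1$ there is an integer $m_0$ with the following property. Assume* [H1], *let $D\subset(0,1]$ be finite, and let $m\ge m_0$ with $m^2\log m\le N$. Let $\lambda$ be large enough, depending on $Z,D,N,m$. Suppose that a number $p$ and an estimator $\widehat g$ based on $D$ satisfy, for all $a\in\mathcal A$,*

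$$\mathbb E_{a,Z_\lambda}\|\widehat g-g\|^2\le\min\Big\{C_0\|g-g_1\|^2+C_0\frac mN,\ \ C_0\|g-g_m\|^2+p\Big\}.\tag{6}$$

*Then*

$$p\ge\frac{c_*}8\,\frac{m^2\log m}N.$$

Condition (6) is an oracle inequality over the two spaces $S_1$ and $S_m$ only, with a generous penalty on $S_1$. For $a\in\mathcal A$ and drivers with $k_4\le1$, one can take $V=64$. Theorem 1 then gives (6) on $D_n$, $n\ge4m$, with $p$ of order $m^2\log m/N$. The two theorems therefore match at each such $m$.

Taking $m=\lfloor N^{1/3}\rfloor$ shows that no estimator from sampled paths satisfies (2), with constants uniform over $a\in\mathcal A$ and over the drivers $Z_\lambda$, when the factor $\log N$ in the penalty is replaced by $o(\log N)$.

### 4.2. Minimax and adaptive rates

Fix $L,K>0$. For $\beta>0$, let $\mathcal P(\beta)$ be the set of pairs $(a,Z)$ such that $Z$ satisfies [H1], $k_4\le K$, and $g=a^2$ satisfies

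$$\sum_{j\in\mathbb Z}(1+|j|)^{2\beta}|\theta_j|^2\le L^2.$$

As in (2), only the square of the kernel is constrained. Set

$$\mathcal R_\beta(\widehat g)=\sup_{(a,Z)\in\mathcal P(\beta)}\mathbb E_{a,Z}\|\widehat g-g\|^2,\qquad\rho_{N,n}(\beta)=\Big(\frac{\log N}N\Big)^{\beta/(\beta+1)}+n^{-2\beta}.$$

**Theorem 3.** *Consider estimators based on $D_n$. The following statements hold for all $n\ge4$ and $N\ge N_0$, where $N_0$ and the positive constants $c,C$ do not depend on $n$ or $N$.*

*(i) For each $\beta>0$,*

$$c\big(N^{-\beta/(\beta+1)}+n^{-2\beta}\big)\le\inf_{\widehat g}\mathcal R_\beta(\widehat g)\le C\big(N^{-\beta/(\beta+1)}+n^{-2\beta}\big).$$

*(ii) The estimator of Theorem 1 with $V=(3+K)L^2$ does not depend on $\beta$. For each $\beta>0$, it satisfies $\mathcal R_\beta(\widehat g_{\widehat m})\le C\rho_{N,n}(\beta)$.*

*(iii) Fix $0<\beta<\beta'$ and $C'>0$. Every estimator with $\mathcal R_{\beta'}(\widehat g)\le C'\rho_{N,n}(\beta')$ satisfies*

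$$\mathcal R_\beta(\widehat g)\ge c\,\rho_{N,n}(\beta).$$

By (i), a number of dates of order at least $N^{1/(2\beta+2)}$ is necessary and sufficient for the rate $N^{-\beta/(\beta+1)}$, and no finer grid improves this rate. By (iii), on such grids an estimator that is rate optimal on a smoother ball loses a factor $(\log N)^{\beta/(\beta+1)}$ on $\mathcal P(\beta)$.

### 4.3. Continuous time observations with a fixed driver

We now return to the procedure in (2). Let $\varphi$ range over the basis $1$, $\sqrt2\cos(2\pi jt)$, $\sqrt2\sin(2\pi jt)$, $1\le j<m$, of $S_m$. The estimators of Comte and Genon-Catalot (2021b) are

$$\widetilde g_m=\sum_\varphi\widetilde\theta(\varphi)\varphi,\qquad\widetilde\theta(\varphi)=\frac1N\sum_{i=1}^N\Big[\varphi(1)X_i^2(1)-\int_0^1\varphi'(t)X_i^2(t)dt\Big].$$

Let $\widetilde m$ minimise $-\|\widetilde g_m\|^2+\mathrm{pen}(m)$ over a finite set $\widetilde{\mathcal M}$, where $\mathrm{pen}\ge0$ is any deterministic function. The following is a minimal penalty result, in the spirit of Birgé and Massart (2007).

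**Theorem 4.** *Assume* [H1] *and* [H2]$(3)$. *There are positive constants $m_1,c,C$, depending only on $Z$, such that for every $m\in\widetilde{\mathcal M}$ with $m\ge m_1$, the kernel $a(t)=(-1)^{\lfloor(m-1)t\rfloor}$, for which $g\equiv1$, gives*

$$\mathbb E\|\widetilde g_{\widetilde m}-g\|^2\ge\frac{m^2}N\Big[c\exp\Big(-30\,\frac{N\,\mathrm{pen}(m)}{m^2}\Big)-\frac C{\sqrt N}\Big].$$

Take the collection used in (2), $\mathrm{pen}(m)=\ell_N(2m-1)^2/N$ and $m=\lfloor\sqrt N/2\rfloor$. If $\ell_N$ is bounded, the maximal risk over kernels with $g\equiv1$ does not tend to zero. If $\ell_N=o(\log N)$, this risk is at least $N^{-o(1)}$.

## 5. Concluding remarks

For sampled paths, the best uniform form of (2) has a penalty of order $m^2\log(em)/N$. The logarithm is due to oscillating kernels, which can put variance of order $m^2/N$ on a single Fourier coefficient.

Theorems 2 and 3 cover all estimators, but their scope is limited in three ways.

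- The dates are deterministic and finite in number, and the least favourable kernels depend on them. We claim no such bound for random dates or for continuous records. Theorem 4 concerns penalised selection only.
- The worst case is taken over drivers, or over horizons by Remark 1. For compound Poisson drivers with Gaussian jumps, an intensity polynomial in $N$ and $n$ is enough (Section 7.3). For one fixed driver on one fixed interval, other estimators may do better.
- The least favourable kernels change sign many times. The results say nothing about nonnegative kernels. They are also compatible with the faster semimartingale bound of Comte and Genon-Catalot (2021b, Proposition 2), whose constants involve $a'$.

## 6. Proofs

### 6.1. Proof of Proposition 1

The function $H(t)=G(t)-tG(1)$ vanishes at $0$ and $1$ and has derivative $g-\theta_0$. Its Fourier coefficient of index $j\ne0$ is $\theta_j/(2\pi\mathrm ij)$, so its Fourier series converges absolutely. Since $\mathbb E[X^2(t)-tX^2(1)]=H(t)$, we obtain $\mathbb EY_{1,0}=\theta_0$ and

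$$\mathbb EY_{1,j}-\theta_j=\sum_{r\ne0}\frac j{j+rn}\,\theta_{j+rn},\qquad0<|j|<m.$$

As $|j|<n/2$, we have $|j/(j+rn)|\le(2|r|-1)^{-1}$, and $\sum_{r\ne0}(2|r|-1)^{-2}=\pi^2/4$. The indices $j+rn$ that occur are distinct and have modulus at least $n-m+1\ge m$. The Cauchy–Schwarz inequality gives $\|f_m-g_m\|^2\le(\pi^2/4)\|g-g_m\|^2$. The first bound follows because $1+\pi^2/4\le4$.

Next, $(y-z)^2\le y^2+z^2$ for $y,z\ge0$, so $\mathbb E[X^2(t)-tX^2(1)]^2\le2V$. By the discrete Parseval identity,

$$\mathbb E\|Y_1^{(m)}\|^2\le V+4\pi^2(m-1)^2\cdot2V\le80Vm^2.$$

This gives the second bound. The last one is the bias–variance decomposition. □

### 6.2. Proof of Theorem 1

Fix $m=2^l\in\mathcal M$ and write $B_m=2q-1$, with $q=3l+2$. Each block contains at least $N/(2B_m)$ paths. By Proposition 1, the mean squared distance from a block average to $f_m$ is at most $\sigma^2=160Vm^2B_m/N$. Note that $s_m^2=72\sigma^2$.

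Suppose that at least $q$ block averages lie within distance $z$ of $f_m$. The ball of radius $2z$ around one of them contains all of them, so the ball defining $\widehat g_m$ has radius at most $2z$. This ball contains at least $q$ of the $2q-1$ averages, hence one that is within $z$ of $f_m$. Therefore $\|\widehat g_m-f_m\|\le3z$. By independence and Markov's inequality,

$$\mathbb P(\|\widehat g_m-f_m\|>3z)\le\binom{2q-1}q\Big(\frac{\sigma^2}{z^2}\Big)^q\le\Big(\frac{4\sigma^2}{z^2}\Big)^q.$$

It follows that

$$\mathbb E\big(\|\widehat g_m-f_m\|^2-s_m^2\big)_+\le\int_{s_m^2}^\infty\Big(\frac{s_m^2}{2y}\Big)^qdy=\frac{2^{-q}s_m^2}{q-1}\le C\,2^{-l}\frac VN.$$

Set $\zeta=\max_{m\in\mathcal M}(\|\widehat g_m-f_m\|-s_m)_+$. Summing over $l$ gives $\mathbb E\zeta^2\le CV/N$.

Write $b_m=\|g-g_m\|$. For every $m\in\mathcal M$,

$$\|\widehat g_m-g\|\le2b_m+s_m+\zeta.\tag{7}$$

Since $b_m$ is nonincreasing and $s_m$ is increasing, (7) implies $A(m)\le4b_m+2\zeta$. The definitions of $A$ and $\widehat m$ give

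$$\|\widehat g_{\widehat m}-\widehat g_m\|\le A(m\wedge\widehat m)+2s_{m\vee\widehat m}\le\big(A(m)+2s_m\big)+\big(A(\widehat m)+2s_{\widehat m}\big)\le2\big(A(m)+2s_m\big).$$

Together with (7), this yields $\|\widehat g_{\widehat m}-g\|\le10b_m+5s_m+5\zeta$ for all $m\in\mathcal M$.

Finally, for any integer $m\le M$, the power of two $m'\in[m,2m)$ belongs to $\mathcal M$. It satisfies $b_{m'}\le b_m$ and $s_{m'}^2\le CVm^2\log(em)/N$. This proves (3). □

### 6.3. Proof of Proposition 2

We first show that, on a finite set of dates, a single kernel with prescribed square can imitate a sum of independent convolutions plus independent noise. The proof combines two classical devices: aliasing (see Hansen and Sargent (1983)) and pulse width modulation.

**Lemma 1.** *Let $g,c_1,c_2,c_3$ be $C^1$ functions on $[0,1]$ such that $2(|c_1|+|c_2|+|c_3|)^2<g$, and let $D\subset(0,1]$ be finite. Define*

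$$\Sigma(s,t)=\sum_{l=1}^3R_{c_l}(s,t)+\mathbf 1_{s=t}\int_0^t\Big(g-\sum_{l=1}^3c_l^2\Big)(u)\,du,\qquad s,t\in D.\tag{8}$$

*Then $\Sigma$ is a limit of matrices $(R_a(s,t))_{s,t\in D}$, where $a^2=g$ and $a$ has finitely many sign changes.*

**Proof of Lemma 1.** If $a^2=g$, then $R_a(t,t)=\Sigma(t,t)$. So only the entries with $s\ne t$ need attention.

For an integer $q$, let $b_q(t)=\sqrt2\sum_{l=1}^3c_l(t)\cos(2\pi lqt)$. Then $b_q^2<g$. Expanding the products of cosines and applying the Riemann–Lebesgue lemma, we get

$$R_{b_q}(s,t)=\sum_{l=1}^3\cos\big(2\pi lq(s-t)\big)R_{c_l}(s,t)+o(1),\qquad q\to\infty.$$

By Dirichlet's simultaneous approximation theorem, there is a sequence $q\to\infty$ along which $qt\to0$ modulo $1$ for all $t\in D$. (For $D_n$, take the multiples of $n$.) Along this sequence, $R_{b_q}\to\sum_lR_{c_l}$ on $D\times D$.

It remains to approximate $R_b$ off the diagonal, for a fixed $b=b_q$. Let $\omega=(1+b/\sqrt g)/2$, a $C^1$ function with values in $(0,1)$. For $y\in[0,1)$, put $F(t,y)=1$ if $y<\omega(t)$ and $F(t,y)=-1$ otherwise. Thus $\sqrt{g(t)}\int_0^1F(t,y)dy=b(t)$. With $\{\cdot\}$ denoting the fractional part, define

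$$a^{(p)}(t)=\sqrt{g(t)}\;F\big(t,\{p(1+t)^2\}\big).$$

Its square is $g$. Its sign can change only where $p(1+t)^2$ or $p(1+t)^2-\omega(t)$ is an integer. For large $p$ both functions are strictly increasing, so there are finitely many such points.

Fix $s\ne t$ in $D$. For integers $(k,k')\ne(0,0)$, the polynomial $P(u)=k(1+s-u)^2+k'(1+t-u)^2$ is not constant. Indeed, it has degree two if $k+k'\ne0$, and slope $-2k(s-t)\ne0$ otherwise. The image of Lebesgue measure under $P$ is therefore absolutely continuous. By the Riemann–Lebesgue lemma,

$$\int_0^{s\wedge t}f(u)e^{2\pi\mathrm ipP(u)}du\longrightarrow0\qquad(p\to\infty)$$

for every continuous $f$. Hence, for $U$ uniform on $[0,s\wedge t]$, the triple

$$\big(U,\{p(1+s-U)^2\},\{p(1+t-U)^2\}\big)$$

converges in law to the uniform distribution on $[0,s\wedge t]\times(\mathbb R/\mathbb Z)^2$. The function

$$(u,y,y')\mapsto\sqrt{g(s-u)g(t-u)}\,F(s-u,y)F(t-u,y')$$

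is bounded and almost everywhere continuous. Therefore $R_{a^{(p)}}(s,t)\to R_b(s,t)$. □

We now prove the proposition in four steps.

*Step 1: the perturbation.* Let

$$j=m-2,\qquad\gamma=\frac1{10}\sqrt{\frac xN},\qquad\phi(t)=\sin(\pi t)\sin(\pi jt),\qquad h=\frac\gamma{32}(\phi^2)'.$$

We have $\gamma m\le1/10$, $|\phi|\le1$ and $|\phi'|\le\pi m$. Hence $|h|\le\gamma m/5\le1/50$, and $\|h\|^2\le xm^2/N$. Moreover,

$$\phi^2(t)=\tfrac14(1-\cos2\pi t)(1-\cos2\pi jt).$$

This trigonometric polynomial has degree $m-1$, so $h\in S_m$. Its coefficient on $\cos2\pi jt$ is $-1/4$, which gives $\|(\phi^2)'\|^2\ge\pi^2j^2/8\ge m^2/4$. Consequently,

$$\|h\|^2\ge\Big(\frac{\gamma m}{64}\Big)^2=64\,c_*\,x\,\frac{m^2}N.\tag{9}$$

*Step 2: two covariance matrices.* Set

$$c_1(t)=\tfrac18\cos(\pi jt),\qquad c_2(t)=\tfrac18\sin(\pi jt),\qquad c_3^\pm=\tfrac18(\phi\pm\gamma\phi').$$

Let $\Sigma_0$ be given by (8) for $(1,c_1,c_2,c_3^-)$, and let $\Sigma_1$ be given by (8) for $(1+h,c_1,c_2,c_3^+)$. In both cases $|c_1|+|c_2|+|c_3^\pm|\le1/2$, so Lemma 1 applies.

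Since $(c_3^+)^2-(c_3^-)^2=h$, the last term in (8) is the same for both matrices. On the diagonal it is at least $3t/4$, so both matrices are positive definite. As $\phi(0)=0$,

$$R_{c_3^+}(s,t)-R_{c_3^-}(s,t)=-\frac\gamma{32}\int_0^{s\wedge t}\frac d{du}\big[\phi(s-u)\phi(t-u)\big]du=\frac\gamma{32}\phi(s)\phi(t).$$

With $\boldsymbol\phi=(\phi(t))_{t\in D}$, we have obtained

$$\Sigma_1=\Sigma_0+\frac\gamma{32}\boldsymbol\phi\boldsymbol\phi^\top.\tag{10}$$

*Step 3: the Gaussian likelihood ratio.* We have

$$64\,(R_{c_1}+R_{c_2})(s,t)=(s\wedge t)\big[\cos(\pi js)\cos(\pi jt)+\sin(\pi js)\sin(\pi jt)\big].$$

Each of the two summands is a nonnegative definite kernel, and so are the other terms of $\Sigma_0$. For $y\in\mathbb R^D$, the Cauchy–Schwarz inequality therefore gives

$$\begin{aligned}(y^\top\boldsymbol\phi)^2&=\Big(\int_0^1\pi\cos(\pi u)\sum_{t\in D}y_t\sin(\pi jt)\mathbf 1_{u\le t}\,du\Big)^2\\&\le\frac{\pi^2}2\sum_{s,t\in D}y_sy_t\,(s\wedge t)\sin(\pi js)\sin(\pi jt)\ \le\ 32\pi^2\,y^\top\Sigma_0y.\end{aligned}$$

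Thus $\boldsymbol\phi^\top\Sigma_0^{-1}\boldsymbol\phi\le32\pi^2$, whatever $D$ and $m$. In particular,

$$r:=\frac\gamma{32}\boldsymbol\phi^\top\Sigma_0^{-1}\boldsymbol\phi\le\pi^2\gamma\le\frac12.$$

Let $Q_k=\mathcal N(0,\Sigma_k)^{\otimes N}$ for $k=0,1$. By (10), a linear change of coordinates turns $\Sigma_0$ into the identity and $\Sigma_1$ into $\mathrm{diag}(1+r,1,\dots,1)$. A one-dimensional Gaussian integral then gives

$$\int\Big(\frac{dQ_1}{dQ_0}\Big)^2dQ_0=(1-r^2)^{-N/2}\le e^{Nr^2}\le e^{\pi^4x/100}\le e^x.\tag{11}$$

*Step 4: return to the Lévy model.* Let $\eta=e^{-x}/64$. The law $\mathcal N(0,\Sigma)$ is continuous in total variation at every invertible $\Sigma$. By Lemma 1, we can choose kernels with $a_0^2=1$ and $a_1^2=1+h$ whose covariance matrices on $D$ are invertible, and whose associated Gaussian $N$-sample laws are within $\eta/4$ of $Q_0$ and $Q_1$.

For the last assertion of the proposition, we replace these kernels by mollifications $a_k^\circ\in\mathcal A$. Both $\|(a_k^\circ)^2-a_k^2\|$ and $\sup|R_{a_k^\circ}-R_{a_k}|$ are at most $4\|a_k^\circ-a_k\|$, which can be made arbitrarily small. So we can keep the matrices invertible and the Gaussian laws within $\eta/2$ of $Q_0$ and $Q_1$.

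Fix either pair. By Lemma 2 in the Appendix, for all large $\lambda$ the law $P_k$ of the observations under $(a_k,Z_\lambda)$ is within $\eta$ of $Q_k$ in total variation. By (11) and the Cauchy–Schwarz inequality, every event $E$ satisfies

$$P_1(E)\le\eta+e^{x/2}\sqrt{P_0(E)+\eta}\le\tfrac14+e^{x/2}\sqrt{P_0(E)}.$$

We conclude as in Lepskii (1990) and Brown and Low (1996). Take $E=\{\|\widehat g-1\|\ge\|h\|/2\}$. If (4) fails, then (9) and Markov's inequality give $P_0(E)\le e^{-x}/16$, and so $P_1(E)\le1/2$. Outside $E$ we have $\|\widehat g-1-h\|\ge\|h\|/2$. The left side of (5) is therefore at least $\|h\|^2/8$, and (5) follows from (9). □

### 6.4. Proof of Theorem 2

Apply Proposition 2 with $x=\frac12\log m$ and with the pair in $\mathcal A$. The squared distance from $a_0^2$ to $S_1$ is at most $1/N$, and so is the squared distance from $a_1^2$ to $S_m$. By (6),

$$\mathbb E_{a_0,Z_\lambda}\|\widehat g-1\|^2\le2\Big(\frac{C_0}N+\frac{C_0m}N\Big)+\frac2N\le\frac{6C_0m}N.$$

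The right side of (4) equals $c_*m^{3/2}\log m/(2N)$. It is larger than $6C_0m/N$ when $m\ge m_0(C_0)$. Hence (5) holds, and (6) gives

$$\frac{c_*}2\,\frac{m^2\log m}N\le2\Big(\frac{C_0}N+p\Big)+\frac2N\le2p+\frac{4C_0}N.$$

The result follows after enlarging $m_0$. □

### 6.5. Proof of Theorem 3

*Upper bounds.* On $\mathcal P(\beta)$, we have $\|g-g_m\|^2\le L^2m^{-2\beta}$ and $\mathbb EX^4(1)\le(3+K)L^2$. Also $M^{-2\beta}\le C(n^{-2\beta}+N^{-\beta})$. For (i), use Proposition 1 with $m=M\wedge\lceil N^{1/(2\beta+2)}\rceil$. For (ii), use Theorem 1 with $m=M\wedge\lceil(N/\log N)^{1/(2\beta+2)}\rceil$.

*Lower bound in (i).* Multiplying all kernels by a constant, we may assume $L=2$. Fix a driver $Z$ satisfying [H1] and [H2]$(2)$. For large $\lambda$, the driver $Z_\lambda$ has $k_4\le K$.

For $x\ge1$, let $m=\lfloor(N/x)^{1/(2\beta+2)}\rfloor$, and suppose that $m\ge5$. Proposition 2 applies, and

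$$x\,\frac{m^2}N\ge\frac14\Big(\frac xN\Big)^{\beta/(\beta+1)}.\tag{12}$$

As $h\in S_m$, its squared Sobolev norm is at most $m^{2\beta}\|h\|^2\le xm^{2\beta+2}/N\le1$. Take the pair with $a_0^2=1$ and $a_1^2=1+h$. Then $(a_1,Z_\lambda)\in\mathcal P(\beta)$, and $(a_0,Z_\lambda)\in\mathcal P(\beta')$ for every $\beta'>0$. With $x=1$, either (4) or (5) gives $\mathcal R_\beta(\widehat g)\ge cN^{-\beta/(\beta+1)}$.

For the term $n^{-2\beta}$, let $\varepsilon=\frac12(1+n)^{-\beta}$ and compare the kernels $1$ and $(1+\varepsilon\cos2\pi nt)^{1/2}$. Their squares lie in the Sobolev ball and are at distance $d=\varepsilon/\sqrt2$. Both kernels are $1/n$-periodic with mean square $1$, so both have covariance $s\wedge t$ on $D_n$. By Lemma 2, for large $\lambda$ the two laws of the observations are within $1/2$ in total variation.

Consider the event $\{\|\widehat g-1\|\ge d/2\}$. Its probability under the first law and the probability of its complement under the second law add up to at least $1/2$. The sum of the two risks is therefore at least $d^2/8\ge cn^{-2\beta}$. This completes (i).

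*Proof of (iii).* If $n^{-2\beta}\ge(\log N/N)^{\beta/(\beta+1)}$, the claim follows from (i). Otherwise $n^{-2\beta'}\le(\log N/N)^{\beta'/(\beta+1)}$, and hence

$$\rho_{N,n}(\beta')\le2\Big(\frac{\log N}N\Big)^{\beta'/(\beta'+1)}\le2(\log N)\,N^{-\beta/(\beta+1)-2\delta},\qquad2\delta:=\frac{\beta'}{\beta'+1}-\frac\beta{\beta+1}>0.$$

Use the pair of Proposition 2 as above, now with $x=\delta\log N$. By (12), for large $N$ the right side of (4) is at least $(c_*/4)N^{-\beta/(\beta+1)-\delta}$, which exceeds $C'\rho_{N,n}(\beta')$. Since $(a_0,Z_\lambda)\in\mathcal P(\beta')$, (4) fails. Then (5) and (12) give

$$\mathcal R_\beta(\widehat g)\ge\frac{c_*}4\Big(\frac{\delta\log N}N\Big)^{\beta/(\beta+1)}\ge c\,\rho_{N,n}(\beta).\qquad\square$$

### 6.6. Proof of Theorem 4

Let $j=m-1$, $U_i=\int_0^1\cos(2\pi jt)X_i^2(t)dt$ and $\overline U=N^{-1}\sum_iU_i$. Since $G(t)=t$, the $U_i$ are centred. For $\varphi(t)=\sqrt2\sin(2\pi jt)$, we have

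$$\widetilde\theta(\varphi)^2=8\pi^2j^2\,\overline U^2\ge m^2\,\overline U^2.$$

Set $\ell=N\,\mathrm{pen}(m)/m^2$. As $g\in S_1$ and $\mathrm{pen}\ge0$, the definition of $\widetilde m$ gives

$$\|\widetilde g_{\widetilde m}-g\|^2\ge\|\widetilde g_{\widetilde m}\|^2-\|\widetilde g_1\|^2\ge\|\widetilde g_m\|^2-\|\widetilde g_1\|^2-\mathrm{pen}(m)\ge\frac{m^2}N\big(N\overline U^2-\ell\big).$$

Therefore

$$\mathbb E\|\widetilde g_{\widetilde m}-g\|^2\ge\frac{m^2}N\,\mathbb P\big(\sqrt N\,\overline U\ge\sqrt{\ell+1}\big).\tag{13}$$

We now bound the variance of $U_1$ from below. By (14) in the Appendix, and because $R_g$ is nonnegative definite,

$$\operatorname{Var}U_1\ge2\iint_{[0,1]^2}\cos(2\pi js)\cos(2\pi jt)R_a^2(s,t)\,ds\,dt.$$

The function $u\mapsto a(s-u)a(t-u)$ is $1/j$-periodic and bounded by $1$. Its mean is $\Lambda(j(s-t))$, where $\Lambda$ is the $2$-periodic function equal to $1-2|z|$ on $[-1,1]$. Thus, uniformly in $s$ and $t$,

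$$R_a(s,t)=(s\wedge t)\Lambda(j(s-t))+O(1/j).$$

The function $\Lambda^2(z)=(1-2\{z\})^2$ has period $1$. Averaging over periods shows that, as $j\to\infty$, the double integral above tends to

$$\iint_{[0,1]^2}(s\wedge t)^2\,ds\,dt\times\frac12\int_0^1(1-2z)^2\cos(2\pi z)\,dz=\frac1{6\pi^2}.$$

Since $3\pi^2<30$, we get $\operatorname{Var}U_1\ge1/30$ for $m\ge m_1$.

Also $\mathbb E|U_1|^3\le\sup_t\mathbb EX^6(t)$, which is bounded independently of $m$ because $|a|=1$ (Section 7.1). Let $\Phi$ be the standard normal distribution function. By the Berry–Esseen theorem, the probability in (13) is at least

$$1-\Phi\big(\sqrt{30(\ell+1)}\big)-C/\sqrt N.$$

It remains to use $1-\Phi(y)\ge ce^{-y^2}$ for $y\ge0$. □

## 7. Appendix

### 7.1. Moments of $X$

For a square integrable function $v:[0,1]\to\mathbb R^d$, the vector $\int_0^1v\,dZ$ has characteristic function $y\mapsto\exp\int_0^1\Psi(y^\top v(s))ds$ (Rajput and Rosiński (1989)). For $r\ge2$, the joint cumulant of $X(t_1),\dots,X(t_r)$ is therefore

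$$\int z^r\nu(z)dz\,\int_0^{\min_kt_k}\prod_{k=1}^ra(t_k-u)\,du,$$

provided that $\int|z|^r\nu(z)dz<\infty$ and $a\in\mathbb L^r$. In particular,

$$\mathbb EX^4(t)=3G^2(t)+k_4\int_0^tg^2(u)du,\qquad\operatorname{Cov}\big(X^2(s),X^2(t)\big)=2R_a^2(s,t)+k_4R_g(s,t).\tag{14}$$

Under [H2]$(3)$, $\mathbb EX^6(t)$ is bounded uniformly over $t\le1$ and over kernels with $|a|\le1$.

### 7.2. Convergence in total variation

The following lemma is a variant of the local limit theorem of Prokhorov (1952). We prove it because the laws involved may have a singular part and are not those of normalised sums from a fixed distribution.

**Lemma 2.** *Assume* [H1]. *Let $a$ be bounded, let $D\subset(0,1]$ be finite, and suppose that $\Sigma=(R_a(s,t))_{s,t\in D}$ is invertible. As $\lambda\to\infty$, the law of $(X(t))_{t\in D}$ under $(a,Z_\lambda)$ converges to $\mathcal N(0,\Sigma)$ in total variation.*

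**Proof of Lemma 2.** Let $d=|D|$ and $v(s)=(a(t-s)\mathbf 1_{s\le t})_{t\in D}$. The vector under study is $\Xi=\int_0^1v\,dZ_\lambda$, and $\Sigma=\int_0^1vv^\top$. Since $\Psi(z)\sim-z^2/2$ at $0$, the characteristic function of $\Xi$ converges pointwise to $e^{-y^\top\Sigma y/2}$. Below, the constants $c,C>0$ do not depend on $\lambda$.

As $\Sigma$ is invertible, the essential range of $v$ contains a basis of $\mathbb R^d$. Taking preimages of small balls around its elements, we find disjoint sets $I_1,\dots,I_d\subset[0,1]$ of positive measure such that

$$\sum_{l=1}^d\big(y^\top v(s_l)\big)^2\ge c|y|^2\qquad\text{for all }y\in\mathbb R^d\text{ and }s_l\in I_l.\tag{15}$$

Choose $\alpha>0$ and a bounded, compactly supported probability density $f$ with $\alpha f\le\nu$. Its characteristic function $f^*$ belongs to $\mathbb L^2(\mathbb R)$ and satisfies $|f^*(z)|\le e^{-c\min(z^2,1)}$. In law, $\Xi$ is the sum of $\lambda^{-1/2}\sum_k\xi_kv(\tau_k)$ and an independent vector. Here $(\tau_k)$ is a Poisson process on $[0,1]$ with intensity $\alpha\lambda$, and the $\xi_k$ are independent of it and i.i.d. with density $f$.

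Let $J=\lceil\frac12\alpha\lambda\min_l|I_l|\rceil$. Let $\Omega_\lambda$ be the event that each $I_l$ contains at least $J+1$ of the points $\tau_k$. Then $\mathbb P(\Omega_\lambda)\to1$. On $\Omega_\lambda$, form $J+1$ disjoint groups, the $k$-th consisting of the $k$-th point of each $I_l$. Call the last group $(\tau'_1,\dots,\tau'_d)$.

Put $\chi_\lambda(y)=\mathbb E[e^{\mathrm iy^\top\Xi}\mathbf 1_{\Omega_\lambda}]$. Conditioning on the points and applying (15) to the first $J$ groups, we obtain

$$|\chi_\lambda(y)|\le e^{-c\min(|y|^2,\lambda)}\;\mathbb E\Big[\mathbf 1_{\Omega_\lambda}\prod_{l=1}^d\big|f^*\big(\lambda^{-1/2}y^\top v(\tau'_l)\big)\big|\Big].$$

The last expectation is at most $1$. By (15), $|\det(v(\tau'_1),\dots,v(\tau'_d))|$ is bounded below. Jensen's inequality and a linear change of variables then show that the square of this expectation has integral at most $C\lambda^{d/2}$ over $\mathbb R^d$. Hence $\int_{|y|^2>\lambda}|\chi_\lambda|^2\to0$. Dominated convergence applies on $\{|y|^2\le\lambda\}$. It follows that $\chi_\lambda(y)\to e^{-y^\top\Sigma y/2}$ in $\mathbb L^2(\mathbb R^d)$.

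By Plancherel's theorem, the measure $\mathbb P(\{\Xi\in\cdot\}\cap\Omega_\lambda)$ has a density $p_\lambda$, which converges in $\mathbb L^2$ to the density $p$ of $\mathcal N(0,\Sigma)$. Therefore $\int(p-p_\lambda)_+\to0$. For every Borel set $E$, we have $\int_Ep-\mathbb P(\Xi\in E)\le\int(p-p_\lambda)_+$. This proves the lemma. □

### 7.3. An explicit intensity for Gaussian jumps

Let $Z_\lambda$ be a compound Poisson process with intensity $\lambda$ and $\mathcal N(0,1/\lambda)$ jumps, as in the simulations of Comte and Genon-Catalot (2021b). For $D=D_n$, one can take $\lambda_0=CNn^2e^{2x}$ in Proposition 2, with $C$ numerical.

Indeed, in Step 4 the kernels can be chosen so that each covariance matrix $\Sigma$ dominates $\frac12\mathrm{diag}(k/n)_{k\le n}$. With $v$ as in Section 7.2, this gives $v(s)^\top\Sigma^{-1}v(s)\le Cn(1+\log(1/s))$. Given its jump times, a sampled path is centred Gaussian with covariance $\Sigma'=\lambda^{-1}\sum_kv(\tau_k)v(\tau_k)^\top$. In Frobenius norm,

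$$\mathbb E\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F^2=\frac1\lambda\int_0^1\big(v(s)^\top\Sigma^{-1}v(s)\big)^2ds\le\frac{Cn^2}\lambda.$$

The total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is at most $\frac32\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F$ (Devroye *et al.* (2018), Theorem 1.1; the bound is trivial if $\Sigma'$ is singular). Apply this to the block diagonal covariance of the $N$ paths and average over the jump times. The resulting distance is at most $C(Nn^2/\lambda)^{1/2}$, which is below $\eta/2$ for $\lambda\ge\lambda_0$.
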